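\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\polylog}{\operatorname{polylog}}

\title{Reconstructing Randomly Labeled Trees from Unordered Traces in the Tree Edit Distance Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how much of tree trace reconstruction survives when traces do not record the left-to-right order of siblings. When the order is recorded, a reduction of Maranzatto~\cite{Mar} recovers uniformly random binary labels on any known $n$-node tree from $\exp(O(\log^{1/3}n))$ traces. We show that no comparable result holds without the order. For a known topology, uniformly random labels, and any fixed deletion probability, we give: a tree of depth two that requires $\exp(\tilde\Omega(n^{1/6}))$ unordered traces; a matching upper bound of $\exp(\tilde O(n^{1/6}))$ for all trees in which nodes of equal depth have equally many children; and, for complete $k$-ary trees of depth at least two, a lower bound of $\exp(\tilde\Omega(k^{1/4}))$ and an upper bound of $\exp(k^{1/4}\polylog n)$. For an arbitrary known tree with at most $k$ children per node, we show that $\exp(\min\{k,\sqrt n\}\polylog n)$ traces suffice to recover random labels.
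\end{abstract}

\section{Introduction}

This paper concerns the average-case complexity of the tree trace reconstruction problem of Davies~et~al.~\cite{DRR}. Maranzatto~\cite{Mar} showed that learning the labels of a known tree is never harder than learning a string. His reduction reads each trace in pre-order, so it needs the order of siblings. We show that without this order even random labels can be far harder to learn than worst-case strings, and for a natural class of trees we determine how much harder.

\subsection{String trace reconstruction}

We first recall the classical problem~\cite{BKKM}.

\begin{definition}[string trace reconstruction]
A trace of $s\in\{0,1\}^n$ is the subsequence left after deleting each bit independently with probability $q$. The task is to recover $s$ from independent traces.
\end{definition}

Throughout, $q\in(0,1)$ is fixed and known, and implied constants may depend on it. For a uniformly random string, Holden~et~al.~\cite{HPP} showed that $\exp(O(\log^{1/3}n))$ traces suffice. For a worst-case string, Burudgunte~et~al.~\cite{BVW} recently showed that $\exp(\polylog n)$ traces suffice.

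\subsection{Tree trace reconstruction}

Let $T$ be a rooted tree with $n$ non-root nodes, each carrying a label $\ell(v)\in\{0,1\}$. In the \emph{tree edit distance} (TED) model, each non-root node is deleted independently with probability $q$, and each survivor is attached to its nearest surviving ancestor. In~\cite{DRR,Mar} a trace inherits the left-to-right order of $T$. The reduction of~\cite{Mar} then transfers both string bounds above to every tree of known topology.

The motivating application is the reading of branched DNA molecules. A reader that detects which strand hangs from which need not report the branches in a consistent order. This suggests the following problem.

\begin{definition}[unordered tree trace reconstruction]
The topology $T$ is known, and its labels are independent uniform bits. An \emph{unordered trace} is a TED trace, given only up to isomorphism of labeled rooted trees. The task is to output the labeled tree up to isomorphism. We write $U(T)$ for the least number of independent unordered traces with which this can be done with probability at least $2/3$, over the labels and the traces.
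\end{definition}

We call $T$ \emph{level-regular} if nodes of equal depth have equally many children. Examples are complete $k$-ary trees, spiders with legs of equal length, and the tree $T_{r,R}$ whose root has $r$ children, each with $R$ leaves below it.

\subsection{Our results}

We prove the following.
\begin{itemize}
\item In Section~\ref{sec:lower}, we show that
\[
U(T_{r,R})\ge\exp\big(\Omega(\min\{r^{1/2},R^{1/4}\}/\log^{3/2}R)\big)
\]
whenever the ratio in the exponent is large. Hence some level-regular tree of depth two requires $\exp(\tilde\Omega(n^{1/6}))$ traces. Similarly, complete $k$-ary trees of depth at least two require $\exp(\tilde\Omega(k^{1/4}))$ traces. Thus neither the reduction of~\cite{Mar} (Theorem~4 there) nor its average-case consequence (Corollary~6 there) extends to unordered traces.
\item In Sections~\ref{sec:decks}--\ref{sec:pieces}, we show that these exponents are optimal. Every level-regular tree has $U(T)\le\exp(\tilde O(n^{1/6}))$. For $T_{r,R}$ and for complete $k$-ary trees, we match the lower bounds up to a factor $\polylog n$ in the exponent.
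\item In Section~\ref{sec:pieces}, we also show that every tree with at most $k$ children per node has $U(T)\le\exp(\min\{k,\sqrt n\}\polylog n)$. In particular, random labels on trees of polylogarithmic degree need only quasipolynomially many traces.
\end{itemize}
The upper bounds count traces. We make no claim about running time.

\section{Related Work}

The lower bounds known for strings are much smaller than ours. Chase~\cite{Chase} showed that a random string requires $\tilde\Omega(\log^{5/2}n)$ traces, and a recent preprint~\cite{OAI} gives $n^{\Omega(\log\log n)}$ in the worst case.

For ordered TED traces, Davies~et~al.~\cite{DRR} reconstruct complete $k$-ary trees from $\exp(O(k\log_kn))$ traces, with a better bound for large $k$. Brailovskaya and R\'acz~\cite{BR} extend the former bound to level-regular trees whose degrees are large enough in terms of $q$. Maranzatto~\cite{Mar} treats every known topology. All three papers use the order of siblings.

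Unordered observations have been studied in other models. McGregor and Sengupta~\cite{MS} reconstruct graphs from random induced subgraphs, where random instances are easy. Clifton~et~al.~\cite{Decks} study decks of leaf-induced subtrees of binary trees. Krishnamurthy~et~al.~\cite{KMMP} learn mixtures of binomials exactly, and Gandikota~et~al.~\cite{GGY} apply this to degree sequences. A trace of $T_{r,R}$ resembles $r$ samples from such a mixture. However, the stars are sampled without replacement, so lower bounds for independent samples do not apply directly.

We borrow several tools. Moment matching was used for deletion channels by Ban~et~al.~\cite{Ban}. To handle sampling without replacement we use the expansion of permutation mixtures due to Han and Niles-Weed~\cite{HNW}. Lemma~\ref{lem:modp} is a classical cyclotomic argument (see, for example, Boyd~\cite{Boyd}). The exponents in Lemma~\ref{lem:grid} are those of Borwein~et~al.~\cite{BEK} and K\'os~et~al.~\cite{KLS}. Recovering a sparse signal from its images modulo many primes is familiar from sparse Fourier algorithms~\cite{Iwen}. We prove the versions that we need.

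\section{A lower bound on learning random labels}\label{sec:lower}

A star with $R$ randomly labeled leaves has one of about $\sqrt R$ likely numbers of ones. The multiset of these numbers over $r$ sibling stars therefore carries $\Omega(\min\{r,\sqrt R\})$ bits. We show that $2^h$ traces reveal little more than its first $\tilde O(h)$ power sums, which carry only $\tilde O(h^2)$ bits.

Let $R$ be large, and put $W=\lfloor\varepsilon\sqrt R\rfloor$ and $M=\lfloor(R-W)/2\rfloor$. The constant $\varepsilon=\varepsilon(q)\le1/10$ is fixed in the next lemma. For $0\le x\le W$, consider $R$ leaves of which $M+x$ are labeled $1$. Let $P_x$ be the law on $\Z^2$ of the numbers of surviving ones and zeros. We write $\|\cdot\|$ for the $\ell_1$ norm.

\begin{lemma}\label{lem:expand}
If $\varepsilon$ is small enough, there are signed measures $\nu_0,\dots,\nu_W$ with
\[
P_x=\sum_{d=0}^W\binom xd\nu_d\quad(0\le x\le W),\qquad\binom Wd\|\nu_d\|\le16^{-d}.
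\]
\end{lemma}
\begin{proof}
Products in this proof are convolutions. Put
\[
\mu_1=q\delta_{(0,0)}+(1-q)\delta_{(1,0)},\qquad\mu_0=q\delta_{(0,0)}+(1-q)\delta_{(0,1)},\qquad\nu=\mu_1-\mu_0.
\]
Then $P_x=\mu_1^M(\mu_0+\nu)^x\mu_0^{R-M-x}$. The expansion therefore holds with $\nu_d=\mu_1^M\mu_0^{R-M-d}\nu^d$, and $\|\nu_0\|=1$.

Let $d\ge1$ and $a=\lfloor M/d\rfloor=\Omega(R/d)$. Since $R-M-d\ge M$, we have $\|\nu_d\|\le\|\mu_1^a\mu_0^a\nu\|^d$. The $\ell_1$ distance between $\mathrm{Bin}(a,1-q)$ and its shift by one is twice its largest atom, which is $O(a^{-1/2})$. Hence $\|\nu_d\|\le(C\sqrt{d/R})^d$ for some $C=C(q)$. Multiplying by $\binom Wd\le(eW/d)^d$ gives at most $(eC\varepsilon)^d$.
\end{proof}

For $x\in\{0,\dots,W\}^b$, let
\[
\Pi_x=\E_\sigma\big[P_{x_{\sigma(1)}}\otimes\dots\otimes P_{x_{\sigma(b)}}\big],
\]
where $\sigma$ is a uniform permutation of $[b]$. This describes the surviving leaves of $b$ shuffled stars. The next statement is the main lemma of the section.

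\begin{lemma}\label{lem:match}
Let $h\ge1$ be an integer and $D=2h\lceil\log_2(b+1)\rceil$. If $\sum_ix_i^d=\sum_i(x_i')^d$ for $1\le d\le D$, then $\|\Pi_x-\Pi_{x'}\|\le3\cdot2^{-h}$.
\end{lemma}
\begin{proof}
Let $\bar P=\frac1b\sum_iP_{x_i}$. Writing each factor as $\bar P+(P_{x_i}-\bar P)$ gives $\Pi_x=\sum_{S\subseteq[b]}\Pi_{x,S}$, where
\[
\Pi_{x,S}=\E_\sigma\Big[\bigotimes_{i\in S}(P_{x_{\sigma(i)}}-\bar P)\Big]\otimes\bar P^{\otimes([b]\setminus S)}.
\]

\emph{Large sets.} This part follows Han and Niles-Weed~\cite{HNW}, with a cruder constant. For $y$ in the support of $\bar P$, let $\psi(y)\in\mathbb R^b$ have coordinates $\psi_i(y)=P_{x_i}(y)/\bar P(y)-1$. These coordinates sum to zero, and each has mean zero under $\bar P$. By Lemma~\ref{lem:expand},
\[
\frac1b\E_{\bar P}\|\psi\|_2^2=\sum_y\frac{\sum_iP_{x_i}(y)^2}{\sum_iP_{x_i}(y)}-1\le\sum_y\max_iP_{x_i}(y)-1\le\sum_{d\ge1}16^{-d}=\frac1{15}.
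\]
On the space of zero-sum vectors in $\mathbb R^b$, consider the symmetric multilinear form
\[
B(u_1,\dots,u_j)=\sum_{i_1,\dots,i_j\text{ distinct}}u_1(i_1)\cdots u_j(i_j).
\]
Let $u$ be a zero-sum unit vector and $z\in\mathbb C$. Since $|1+\xi|^2\le\exp(2\operatorname{Re}\xi+|\xi|^2)$, we have $|\prod_i(1+zu(i))|\le e^{|z|^2/2}$. Cauchy's estimate on $|z|=\sqrt j$ gives $|B(u,\dots,u)|\le j!(e/j)^{j/2}$. By a theorem of Banach~\cite{Banach}, the norm of a symmetric multilinear form on a real Hilbert space equals its supremum in absolute value over equal unit arguments. Hence
\[
|B(u_1,\dots,u_j)|\le j!(e/j)^{j/2}\prod_i\|u_i\|_2.
\]
If $|S|=j$, the density of $\Pi_{x,S}$ with respect to $\bar P^{\otimes b}$ is $B\big((\psi(y_i))_{i\in S}\big)/\big(j!\binom bj\big)$. Densities for different sets $S$ are orthogonal. By Cauchy--Schwarz and $\binom bj\ge(b/j)^j$,
\[
\Big\|\sum_{|S|=j}\Pi_{x,S}\Big\|^2\le\binom bj^{-1}\Big(\frac{eb}{15j}\Big)^j\le\Big(\frac e{15}\Big)^j\le4^{-j}.
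\]
So the sets with $|S|>h$ together contribute norm at most $2^{-h}$. The same holds for $x'$.

\emph{Small sets.} For $A\subseteq[b]$, the marginal of $\Pi_x$ on $A$ is
\[
\Pi_x^A=\sum_{(d_i)_{i\in A}}\E_\sigma\Big[\prod_{i\in A}\binom{x_{\sigma(i)}}{d_i}\Big]\bigotimes_{i\in A}\nu_{d_i}.
\]
If $\sum d_i\le D$, the coefficient is a symmetric polynomial in $x$ of degree at most $D$, so it is the same for $x'$. The remaining terms have total norm at most
\[
\sum_{\sum d_i>D}16^{-\sum d_i}\le2^{|A|}8^{-D}.
\]
Thus $\|\Pi_x^A-\Pi_{x'}^A\|\le2^{|A|+1}8^{-D}$. Taking $|A|=1$ shows that $\bar P$ changes by at most $4\cdot8^{-D}$ when $x$ is replaced by $x'$. Now
\[
\Pi_{x,S}=\sum_{A\subseteq S}(-1)^{|S\setminus A|}\,\Pi_x^A\otimes\bar P^{\otimes([b]\setminus A)},
\]
and there are at most $(2b+1)^h$ pairs $A\subseteq S$ with $|S|\le h$. Therefore
\[
\sum_{|S|\le h}\|\Pi_{x,S}-\Pi_{x',S}\|\le(2b+1)^h(2^{h+1}+4b)8^{-D}\le\frac{(8(b+1)^2)^h}{(b+1)^{6h}}\le2^{-h}.\qedhere
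\]
\end{proof}

A counting argument now gives the lower bound.

\begin{theorem}\label{thm:lower}
There are $c,C>0$, depending only on $q$, with the following property. Suppose that some node of $T$ has $r$ children that each have exactly $R\ge2$ children, all of them leaves. Then any algorithm that uses $N\ge1$ unordered traces recovers uniformly random labels with probability at most
\[
CN\exp\big(-c\min\{r^{1/2},R^{1/4}\}/\log^{3/2}R\big).
\]
\end{theorem}
\begin{proof}
Let $w=\min\{r,\sqrt R\}$. By the choice of $C$, we may assume that $\sqrt w/\log^{3/2}R$ is large. Call one of the $r$ stars \emph{eligible} if its center is labeled $0$ and the number of its leaves labeled $1$ lies in $[M,M+W]$. By Stirling's formula, the atoms of $\mathrm{Bin}(R,1/2)$ in this interval lie between $1/(2\sqrt R)$ and $1/\sqrt R$. So each star is eligible with probability at least $\varepsilon/4$. Except with probability $e^{-\Omega(r)}$, at least $b=\lfloor\varepsilon w/8\rfloor$ stars are eligible.

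Tell the algorithm which stars are eligible, and reveal all labels except those on the leaves of the first $b$ eligible stars. Let these stars have $M+x_1,\dots,M+x_b$ ones. Given what was revealed, the $x_i$ are independent with atoms at most $2/(W+1)$. Every multiset $\{x_1,\dots,x_b\}$ therefore has probability at most $b!\,(2/(W+1))^b\le2^{-b}$. A correct output determines this multiset.

Choose the largest $h$ for which $D=2h\lceil\log_2(b+1)\rceil$ satisfies $D^2\log_2R\le b/2$. Then $h=\Omega(\sqrt w/\log^{3/2}R)$. Group the vectors $x$ by their first $D$ power sums, and fix a representative of each group. The number of groups is at most $(bW^D+1)^D\le R^{D^2}\le2^{b/2}$.

The $b$ stars are siblings whose centers have the same label, so permuting them does not change the law of an unordered trace. A trace can thus be generated from one sample of $\Pi_x$ and the revealed labels. By Lemma~\ref{lem:match}, generating all $N$ traces from the representative of $x$ changes the probability of finding the multiset by at most $3N2^{-h}$. After this change, the algorithm's input depends on $x$ only through its group. It then finds the multiset with probability at most $2^{b/2}\cdot2^{-b}$. The total success probability is at most $e^{-\Omega(r)}+3N2^{-h}+2^{-b/2}$.
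\end{proof}

Taking $r=\lfloor(n/2)^{1/3}\rfloor$ and $R=r^2$, or taking $r=R=k$, gives the following.

\begin{corollary}\label{cor:lower}
For all large $n$, some level-regular tree of depth two with at most $n$ non-root nodes has $U(T)\ge\exp(\Omega(n^{1/6}/\log^{3/2}n))$. For all large $k$, every complete $k$-ary tree of depth at least two has $U(T)\ge\exp(\Omega(k^{1/4}/\log^{3/2}k))$.
\end{corollary}

\section{Learning decks from traces}\label{sec:decks}

We now turn to upper bounds, and assume that $n$ is large. Let $F$ be the labeled forest obtained by removing the root of $T$. For a node $v$, let $T_v$ be the subtree consisting of $v$ and its descendants. Let $|v|$ be the number of nodes of $T_v$, called the \emph{size} of $v$, and let $F_v$ be $T_v$ without $v$. The \emph{shape} of a labeled tree is its unlabeled isomorphism type.

A set $S$ of nodes in a labeled forest $G$ induces a forest $G[S]$, which keeps the labels and the ancestor relation. For a labeled tree $H$, let $\#(H,G)$ be the number of sets $S$ with $G[S]\cong H$. The \emph{$d$-deck} of $G$ lists $\#(H,G)$ for all labeled trees $H$ with at most $d$ nodes. There are at most $8^d$ such trees. Since each $H$ is connected, decks add under disjoint unions of forests.

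\begin{lemma}\label{lem:deck}
Suppose that a $1-O(1/n)$ fraction of the labelings of $T$ are designated as good, and that any two good labelings for which $F$ has the same $d$-deck are isomorphic. Then $\exp(O(d\log n))$ unordered traces suffice to recover random labels with probability $1-O(1/n)$.
\end{lemma}
\begin{proof}
If $H$ has $j\le d$ nodes, its count in a trace with the root removed lies in $[0,n^d]$ and has mean $(1-q)^j\#(H,F)$. By Hoeffding's inequality and a union bound, averaging, rescaling and rounding recovers the $d$-deck with probability $1-1/n$. Output a good labeling with this deck.
\end{proof}

To say what a deck determines, we use a notion of degree. Let $f$ be a function of a labeled forest $G$ and of marked nodes $u_1,\dots,u_j$, not necessarily distinct. We say that $f$ has \emph{degree at most $d$} if
\[
f=\sum_S\eta\big(G[S\cup\{u_1,\dots,u_j\}]\big),
\]
where $S$ runs over sets of at most $d$ unmarked nodes and $\eta$ depends only on the isomorphism type of a marked labeled forest. The following rules hold.
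\begin{itemize}
\item Degrees add under products, as we see by grouping pairs of sets by their union.
\item Linear combinations and unused marks do not raise the degree.
\item Summing over the position of a mark raises the degree by at most one.
\end{itemize}
A \emph{node function} $f(v)$ is a function with one mark, evaluated on $T_v$ with $v$ marked. For example, $\ell(v)$ has degree $0$. Both $|v|$ and the number $o(v)$ of ones in $T_v$ have degree $1$. If $H$ has $j$ nodes, then $\#(H,T_v)$ and $\#(H,F_v)$ have degree at most $j$. Directly from the definition,
\begin{equation}\label{eq:sum}
\text{the $d$-deck of $G$ determines }\sum_{v\in G}f(v)\text{ for node functions of degree}<d.
\end{equation}

We use two facts about moments. Let $c:\Z^s\to\Z$ have finite support and satisfy $\|c\|\le B$, where $B\ge2$. We say that $c$ \emph{annihilates} a polynomial $Q$ if $\sum_xc(x)Q(x)=0$.

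\begin{lemma}\label{lem:modp}
Let $p$ be prime. If $c$ annihilates every polynomial of degree at most $p\log_2B$, then $c$ sums to zero on each residue class of $\Z^s$ modulo $p$.
\end{lemma}
\begin{proof}
Let $d=\lfloor p\log_2B\rfloor+1$ and $y\in\Z^s$. For a large integer $a$, the polynomial $A(z)=\sum_xc(x)z^{y\cdot x+a}$ is divisible by $(z-1)^d$ in $\Z[z]$. The product of $A(\zeta)$ over the primitive $p$th roots of unity $\zeta$ is therefore an integer multiple of $p^d$. Its absolute value is at most $B^{p-1}<p^d$, so it is zero. The factors are Galois conjugates, so all of them vanish. This holds for every $y$, and Fourier inversion on $(\Z/p\Z)^s$ finishes the proof.
\end{proof}

\begin{lemma}\label{lem:grid}
Let $s\in\{1,2\}$, and let $c\ne0$ be supported in a cube of side $W\ge2$. Then $c$ fails to annihilate some polynomial of degree $O(W^{s/(s+1)}\log W\log B)$.
\end{lemma}
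\begin{proof}
Let $s=1$, and translate the support into $[0,W]$. Suppose that $c$ annihilates all polynomials of degree at most $P\log_2B$. By Lemma~\ref{lem:modp}, $\sum_xc(x)z^x$ vanishes at all primitive $p$th roots of unity for all primes $p\le P$. There are $\Omega(P^2/\log P)$ such roots, so $P=O(\sqrt W\log W)$.

Let $s=2$, and consider the $\Omega(A^2)$ vectors $a\in[A,2A]^2$ with coprime integer coordinates. If $a\cdot x$ has two maximizers on the support, then the convex hull of the support has an edge with outer normal $a$ and length at least $A$. The perimeter of the hull is at most $4W$. Hence, for some $A=O(W^{1/3})$, one of these vectors $a$ has a unique maximizer. The image of $c$ under $x\mapsto a\cdot x$ is then nonzero and is supported in an interval of length $O(W^{4/3})$. Apply the case $s=1$.
\end{proof}

\section{Recovering the top of an arbitrary tree}\label{sec:top}

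In this section we show that random labels give every sufficiently rich subtree a unique fingerprint of low degree. This reduces the problem to forests of much simpler trees. Put
\[
L=\lceil\log_2n\rceil,\qquad\lambda=4L,\qquad K=\lambda^2,\qquad g=4\lambda^2.
\]
A node is \emph{big} if its size is at least $g$, and \emph{small} otherwise. A non-root node $v$ is \emph{complex} if $T_v$ contains at least $K$ big nodes, and \emph{simple} otherwise. Non-root ancestors of complex nodes are complex.

If $v$ is complex or is the root, let $G_v$ be the forest of subtrees rooted at the simple children of $v$. We call these subtrees \emph{pieces}. They partition the simple nodes.

For a prime $p$, the \emph{fingerprint} of a non-root node $v$ is the integer vector
\[
\Phi_p(v)=\Big(\sum_{w\in T_v}\ell(w)^a\,|w|^i\,o(w)^j\Big)_{a\in\{0,1\},\ 0\le i,j<p},
\]
where $0^0=1$. Its entries are node functions of degree less than $2p$. By interpolation, $\Phi_p(v)\bmod p$ determines the sum over $w\in T_v$ of any $\mathbb F_p$-valued function of $(\ell(w),|w|\bmod p,o(w)\bmod p)$.

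\begin{lemma}\label{lem:id}
There are primes $p_v\le L^8$, depending only on the topology, such that the following holds with probability at least $1-n^{-2}$. For every complex $v$ and every non-root $u\ne v$,
\[
\Phi_{p_v}(u)\not\equiv\Phi_{p_v}(v)\pmod{p_v}.
\]
\end{lemma}
\begin{proof}
Fix a complex node $v$. We first choose a set $V\subseteq T_v$ that contains $v$ and is closed under taking ancestors within $T_v$.

\emph{Case 1: some downward path from $v$ has $\lambda$ nodes.} Let $V$ be this path.

\emph{Case 2: there is no such path.} Each big node of $T_v$ lies on a path from $v$ to a big node with no big child. So $T_v$ contains $K/\lambda=\lambda$ distinct big nodes $v_1,\dots,v_\lambda$ with no big child. Let $D_i\subseteq T_{v_i}$ be a connected set of $g$ nodes containing $v_i$. Let $V$ consist of the sets $D_i$ and the paths from $v$ to the $v_i$.

In both cases, let $V^+$ consist of the $\lambda$ nearest non-root proper ancestors of $v$, or all of them if there are fewer. The set $V\cup V^+$ has $O(L^3)$ nodes. The nonzero differences between their sizes have $O(L^7)$ prime divisors in total. We can therefore choose a prime $p=p_v\in(g,L^8]$ that divides none of these differences.

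We claim that, given all labels outside $V$, each value of $\Phi_p(v)\bmod p$ has probability at most $2^{-\lambda}$. In Case~1 the sizes in $V$ are distinct modulo $p$. The fingerprint gives the sum of the labels in each residue class of sizes, so it determines all $\lambda$ labels in $V$.

In Case~2, fix all labels outside the $D_i$. Expose the sets $D_i$ in increasing order of $|v_i|$, treating equal sizes together. Consider a group of $j$ nodes $v_i$ of size $s$, and let $w\in T_v$ be any other node with $|w|\equiv s\pmod p$. If $w\notin V$, then $T_w$ avoids $V$. If $w\in V$, then $|w|=s$, so $w$ is big, and $T_w$ meets only sets $D_i$ with $|v_i|<s$. Either way, $o(w)$ is already known.

For each residue $a$, the fingerprint prescribes modulo $p$ the number of $w\in T_v$ with $|w|\equiv s$ and $o(w)\equiv a$. Since $j<p$, it prescribes the multiset of residues $o(v_i)\bmod p$ in the group. These residues are independent shifts of $\mathrm{Bin}(g,1/2)$, and $p>g$, so their atoms are at most $g^{-1/2}$. The prescribed multiset has probability at most $j!\,g^{-j/2}\le(\lambda/\sqrt g)^j=2^{-j}$. Multiplying over the groups proves the claim.

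Now let $u\ne v$ be a non-root node. There are three possibilities.
\begin{itemize}
\item If $u\in V\cup V^+$, then $|u|\not\equiv|v|\pmod p$, so the fingerprints differ.
\item If $u\notin V$ and $u$ is not an ancestor of $v$, then $T_u$ avoids $V$. By the claim, the fingerprints agree with probability at most $2^{-\lambda}$.
\item If $u$ is an ancestor above $V^+$, agreement forces the labels in $T_u\setminus T_v$ to sum to $0$ modulo $p$ on each residue class of sizes. Given the other labels, this prescribes all $\lambda$ labels in $V^+$, so it has probability at most $2^{-\lambda}$.
\end{itemize}
A union bound gives failure probability at most $n^22^{-\lambda}\le n^{-2}$.
\end{proof}

Primed symbols below refer to a second labeling of $T$.

\begin{lemma}\label{lem:top}
Let $d\ge L^{18}$. Suppose that two labelings satisfy the conclusion of Lemma~\ref{lem:id}, and that $F$ and $F'$ have the same $dL^{18}$-deck. Then there is a permutation $v\mapsto v'$ of the complex nodes and the root such that ancestry is preserved in both directions, $\ell(v)=\ell'(v')$ for complex $v$, and $G_v$ and $G'_{v'}$ have the same $d$-deck.
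\end{lemma}
\begin{proof}
Map the root to itself. Fix a complex $v$ and put $p=p_v$. Let $f(u)$ be one of $1$, $\ell(u)$, $\#(H,T_u)$ and $\#(H,F_u)$, where $H$ has at most $d$ nodes. Define
\[
c(x)=\sum_{u\in F:\,\Phi_p(u)=x}f(u)-\sum_{u\in F':\,\Phi'_p(u)=x}f(u).
\]
Then $\|c\|\le2n^{d+1}\le2^{(d+2)L}$. If $\deg Q\le p(d+2)L$, the node function $f\cdot Q(\Phi_p)$ has degree at most $d+2p^2(d+2)L<dL^{18}$. By \eqref{eq:sum} and Lemma~\ref{lem:modp}, $c$ sums to zero on the residue class of $\Phi_p(v)$.

In $F$, only $v$ has its fingerprint in this class. Taking $f=1$ shows that exactly one node $v'$ of $F'$ does. The other choices of $f$ show that $\ell(v)=\ell'(v')$, that $T_v$ and $T'_{v'}$ have the same $d$-deck, and that $F_v$ and $F'_{v'}$ do as well.

A tree has at least $K$ big nodes if and only if some induced tree on at most $Kg+1$ nodes does. So $v'$ is complex. The $d$-deck of $T_v$ determines $\Phi_p(v)$ for all $p\le L^8$, so distinct complex nodes have distinct decks. The map is therefore injective, and hence a permutation.

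Let $u$ and $v$ be complex. Then $v\in T_u$ if and only if some node of $T_u$ has fingerprint congruent to $\Phi_{p_v}(v)$. Apply the first paragraph to $T_u$ and $T'_{u'}$ with $f=1$ and $\|c\|\le2n$. This needs degree at most $2p_v^2(L+1)<d$. It shows that $v\in T_u$ if and only if $v'\in T'_{u'}$.

Finally, the deck of $G_v$ is the deck of $F_v$ minus the decks of $T_u$ over the complex children $u$ of $v$.
\end{proof}

\section{Recovering the pieces}\label{sec:pieces}

It remains to recover each forest $G_v$ from its deck. Let $\theta$ be the shape of a piece with a big root. Its \emph{core} is its set of big nodes, which is connected and has fewer than $K$ members. Let $\Gamma$ be the group of permutations of the core induced by automorphisms of $\theta$.

Let $\mathcal S$ be a set of labeled trees with fewer than $g$ nodes. We write $N_{\mathcal S}(u)$ for the number of children $w$ of $u$ with $T_w\in\mathcal S$. Given a list $\mathcal S_1,\dots,\mathcal S_s$ of such sets, the \emph{profile} of a labeled copy of $\theta$ is
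\[
X=\big(\ell(u),N_{\mathcal S_1}(u),\dots,N_{\mathcal S_s}(u)\big)_{u\in\text{core}}.
\]
It is defined up to the action of $\Gamma$. Symmetric polynomials in the profile have low degree.

\begin{lemma}\label{lem:profile}
Let $\theta$ and $\theta'$ be shapes of pieces with big roots. Fix a list, and let $Q$ be a polynomial in the profile of $\theta$. There is a node function of degree $O((1+\deg Q)L^6)$ that equals $\sum_{\gamma\in\Gamma}Q(\gamma X)$ when $T_v$ has shape $\theta$, and that vanishes when $T_v$ has shape $\theta'$, provided $\theta'\ne\theta$.
\end{lemma}
\begin{proof}
Our formulas need only be correct on trees of these two shapes. In such trees, sizes take at most $g+2K$ values. By interpolation, any function of $|w|$ has degree $O(L^2)$. The number of nodes strictly between a node $u$ and a descendant $w$ has degree one and is at most $g+K$. So the indicator that $w$ is a child of $u$ has degree $O(L^2)$. For a labeled tree $\tau$ with $j<g$ nodes, the indicator of $T_w\cong\tau$ is $\mathbf 1[|w|=j]\cdot\#(\tau,T_w)$. Hence every $N_{\mathcal S}(u)$ has degree $O(L^2)$.

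Let the \emph{type} of a big node record its size and its number of small children of each shape. Fewer than $2K$ types occur. The indicator of a type is thus a product of fewer than $2K$ affine functions of these numbers, and has degree $O(L^4)$.

Let $a_1,\dots,a_j$ be the core of $\theta$, with root $a_1$. Let $I(u_1,\dots,u_j)$ be the indicator that the $u_i$ are distinct big nodes, that $u_1=v$, that they have the same parent relations as the $a_i$, and that each $u_i$ has the type of $a_i$. It has degree $O(L^6)$. If $I=1$, then the $u_i$ and the subtrees at their small children form a copy of $\theta$. This copy is all of $T_v$, since $|v|=|a_1|$. So the tuples with $I=1$ correspond to the elements of $\Gamma$ if $T_v$ has shape $\theta$, and there are none otherwise. Multiply $I$ by $Q$ of the profile read at $u_1,\dots,u_j$, and sum over the marks.
\end{proof}

Fix an integer $t$ with $g\le t\le n$. A \emph{bundle} of $\theta$ is the set of all small children of one core node that have one given shape. It is \emph{wide} if it has more than $t^2$ members. The \emph{rank} $\rho$ of $\theta$ is $3$ if there are at least three wide bundles, or if some wide bundle consists of non-leaves. Otherwise $\rho$ is the number of wide bundles.

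For $r$ labeled copies of $\theta$ with profiles $X^1,\dots,X^r$, put
\[
\mu=\sum_{i=1}^r\sum_{\gamma\in\Gamma}\delta_{\gamma X^i}.
\]
The next lemma is where the exponent $1/6$ arises: if $rm\le t^6$, then \eqref{eq:tame} always holds.

\begin{lemma}\label{lem:oneshape}
Let $\theta$ be the shape of a piece with $m>t$ nodes and rank $\rho$. Let $r\ge1$ satisfy $rm\le n$, and suppose that
\begin{equation}\label{eq:tame}
\rho=0\qquad\text{or}\qquad m\le t^{5-\rho}\qquad\text{or}\qquad r\le t^{\rho+1}.
\end{equation}
Then we can designate some families of $r$ labeled copies of $\theta$ as good, in a way that depends only on $\theta,r,t,n$, so that the following hold. A random family is good with probability at least $1-n^{-3}$. If two good families are such that $\mu-\mu'$ annihilates all polynomials of degree at most $tL^{29}$ for every list, then they are equal as multisets of labeled trees.
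\end{lemma}
\begin{proof}
We first reduce to short lists. Consider the list of all singletons $\{\tau\}$, except that of the single node labeled $0$. For this list, the profile determines the labeled copy, because $\theta$ gives the number of leaf children of each core node. So different families have $\mu\ne\mu'$.

The support of $\mu-\mu'$ has at most $2nK!$ points. Repeatedly choose a coordinate that is not constant on the remaining points, and keep the points with its least frequent value. After at most $\log_2(2nK!)\le L^3-3$ steps, one point remains. Hence $\mu\ne\mu'$ already for a list of at most $L^3-3$ of these singletons, and for every list containing it. Note that profiles for lists of length at most $L^3$ have $O(L^5)$ coordinates.

\emph{Case 1: $\rho=0$ or $m\le t^{5-\rho}$.} Rank $3$ forces $m>t^2$, so here $\rho\le2$ and all wide bundles consist of leaves. Each $N_{\{\tau\}}(u)$ is a sum of $R$ independent indicators, where $R$ is the number of members of the corresponding bundle. Call a family good if all these counts are within $L^2\sqrt R$ of their means. By Hoeffding's inequality, this fails with probability at most $2n8^ge^{-2L^4}\le n^{-3}$.

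Take two different good families, and a short list of singletons as above for which $c=\mu-\mu'\ne0$. The group $\Gamma$ preserves the sizes of bundles. So on the support of $c$, each coordinate ranges over an interval of length at most $2L^2t$, with at most $\rho$ exceptions. The exceptions count the leaves labeled $1$ in a wide bundle, and range over intervals of length at most $W=2L^2\sqrt m$.

Multiply $c$ by one Lagrange polynomial for each non-exceptional coordinate, so as to restrict it to a nonzero slice. This costs degree $O(tL^7)$. If there are no exceptions, the product is not annihilated. Otherwise we apply Lemma~\ref{lem:grid} to the slice with $B=2nK!$. For both $\rho=1$ and $\rho=2$, the bound $m\le t^{5-\rho}$ gives $(\sqrt m)^{\rho/(\rho+1)}\le t$. The additional degree is thus $O(tL^6)$. So $c$ fails to annihilate a polynomial of degree less than $tL^{29}$.

\emph{Case 2: $\rho\ge1$ and $r\le t^{\rho+1}$.} We first find $\rho$ \emph{test coordinates} that take any prescribed residues modulo any prime $p\ge t$ with probability $O(t^{-\rho})$. By unimodality, $\mathrm{Bin}(R,1/2)$ takes each residue with probability at most $1/p+O(R^{-1/2})$. If all wide bundles consist of leaves, count the ones in $\rho$ of them. These counts are independent.

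Otherwise, take a wide bundle of $R$ non-leaves. Count its members labeled $1$, its members $w$ labeled $1$ with $o(w)$ odd, and its members $w$ labeled $0$ with $o(w)$ odd. The first count $A$ is $\mathrm{Bin}(R,1/2)$. Given $A$, the other two are independent with laws $\mathrm{Bin}(A,1/2)$ and $\mathrm{Bin}(R-A,1/2)$. Since $R/4\le A\le3R/4$ except with probability $2e^{-t^2/8}$, the bound $O(t^{-3})$ follows.

We consider only lists made of the at most three sets defining the test coordinates and at most $L^3-3$ singletons. There are $\exp(O(L^6))$ pairs consisting of such a list and a possible profile $x$. Fix one pair.

Write $X\sim x$ if $\gamma X=x$ for some $\gamma\in\Gamma$, and $X\sim_px$ if $\gamma X\equiv x\pmod p$ for some $\gamma\in\Gamma$. Let $\mathcal P$ consist of the first $tL^{24}$ primes that are at least $t$. They are all $O(tL^{25})$. Define
\[
Z_i=\begin{cases}0&\text{if }X^i\sim x,\\ |\{p\in\mathcal P:X^i\sim_px\}|&\text{otherwise.}\end{cases}
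\]
Each prime counted by $Z_i$ divides a nonzero difference between an entry of $X^i$ and an entry of $x$. There are $O(L^{10})$ such differences, each at most $n$, so $Z_i=O(L^{11})$. If $X^i\sim_px$, then each test coordinate of $X^i$ is congruent to one of fewer than $K$ entries of $x$. Hence $\E Z_i=O(|\mathcal P|K^3t^{-\rho})$. Since $r\le t^{\rho+1}$,
\[
\sum_i\E Z_i^2=O(L^{17}\,t\,|\mathcal P|).
\]
The $Z_i$ are independent. By Bernstein's inequality,
\begin{equation}\label{eq:good}
\Big|\sum_i(Z_i-\E Z_i)\Big|<|\mathcal P|/2
\end{equation}
except with probability $\exp(-\Omega(L^7))$. Call a family good if \eqref{eq:good} holds for all $\exp(O(L^6))$ pairs. This fails with probability at most $n^{-3}$.

Take two good families whose moments agree as in the statement. Lemma~\ref{lem:modp} with $B=2nK!$ needs degree only $O(tL^{28})$. It shows that $\mu$ and $\mu'$ give equal mass to each residue class modulo each $p\in\mathcal P$. The two families therefore have the same value of
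\[
\frac1{|\Gamma|}\sum_{p\in\mathcal P}\mu(\{y:y\sim_px\})=|\mathcal P|\cdot|\{i:X^i\sim x\}|+\sum_iZ_i.
\]
By \eqref{eq:good}, their sums $\sum_iZ_i$ differ by less than $|\mathcal P|$. So the integers $|\{i:X^i\sim x\}|$ agree. This holds for every $x$, so $\mu=\mu'$ for every list under consideration. By the reduction to short lists, the families are equal.
\end{proof}

Call $T$ \emph{$t$-tame} if its pieces with more than $t$ nodes have at most $t$ different shapes, and \eqref{eq:tame} holds whenever some $G_v$ has exactly $r\ge1$ pieces of one such shape. We can now combine the lemmas.

\begin{theorem}\label{thm:upper}
Let $g\le t\le n$, and let $T$ be a known $t$-tame tree. Then $\exp(t\polylog n)$ unordered traces suffice to recover uniformly random labels with probability $1-O(1/n)$.
\end{theorem}
\begin{proof}
Call a labeling good if it satisfies the conclusion of Lemma~\ref{lem:id} and if, in each $G_v$, the pieces of each shape with more than $t$ nodes form a good family. There are at most $n$ such families, so a random labeling is good with probability $1-O(1/n)$. Put $d=tL^{36}$. By Lemma~\ref{lem:deck}, it suffices to show that good labelings with the same $dL^{18}$-deck are isomorphic. By Lemma~\ref{lem:top}, it then suffices to show that $G_v\cong G'_{v'}$ whenever these forests have the same $d$-deck.

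Suppose not. Let $\theta$ be a largest shape for which the two multisets of labeled pieces differ, and let it have $m$ nodes. The pieces with more than $m$ nodes are the same in both forests. Remove them, which keeps the $d$-decks equal. If $m\le t$, the deck now lists the multiplicity of each labeled piece with $m$ nodes. This is a contradiction.

So $m>t$. Every node of size greater than $t$ is a core node of one of at most $t$ shapes. Sizes in the two forests therefore take at most $t+tK$ values, and $\mathbf 1[|u|=m]$ has degree at most $t+tK$ on them. This indicator selects the roots of the pieces with $m$ nodes. For each other shape $\theta'$ of such a piece, multiply by the function from Lemma~\ref{lem:profile} with $Q=1/|\Gamma|$. The product has degree $O(tL^6)$ and is the indicator of the roots of pieces of shape $\theta$.

Its sum is the same in both forests, so they have the same number $r$ of such pieces. Now multiply it by the function from Lemma~\ref{lem:profile} for any list and any $Q$ of degree at most $tL^{29}$. The result has degree $O(tL^{35})<d$. By \eqref{eq:sum}, $\mu-\mu'$ annihilates $Q$. By Lemma~\ref{lem:oneshape}, the two families of shape $\theta$ are equal, contrary to the choice of $\theta$.
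\end{proof}

Checking tameness gives our upper bounds.

\begin{corollary}\label{cor:upper}
Let $T$ have $n$ non-root nodes.
\begin{enumerate}
\item If $T$ is level-regular, or if its subtrees $T_v$ have at most $n^{1/6}$ shapes, then $U(T)\le\exp(n^{1/6}\polylog n)$.
\item If every node has at most $k$ children, then $U(T)\le\exp(\min\{k,\sqrt n\}\polylog n)$.
\item If $T=T_{r,R}$, then $U(T)\le\exp(\min\{r^{1/2},R^{1/4}\}\polylog n)$.
\item If $T$ is a complete $k$-ary tree of depth at least two, then $U(T)\le\exp(k^{1/4}\polylog n)$.
\end{enumerate}
\end{corollary}
\begin{proof}
In each case we round the stated $t$ up to an integer that is at least $g$.

(1) Take $t=n^{1/6}$. Then $rm\le t^6$, so \eqref{eq:tame} holds. In a level-regular tree all pieces have the same shape.

(2) No piece has more than $t=\min\{n,K(1+kg)\}$ nodes, so $T$ is tame for this $t$. It is also tame for $t=\sqrt n$, because the pieces are disjoint and $rm\le t^6$.

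(3) The pieces are the $r$ stars, so $m=R+1$ and $\rho\le1$. Take $t=\min\{r^{1/2},(R+1)^{1/4}\}$.

(4) If $k<g$, use (2). Otherwise the parents of the leaves are big and simple, and all non-root nodes above them are complex. So the pieces are stars with $m=k+1$ and $\rho\le1$. Take $t=(k+1)^{1/4}$.
\end{proof}

Together with Corollary~\ref{cor:lower}, this determines both exponents.

\begin{corollary}
The maximum of $U(T)$ over level-regular trees with at most $n$ non-root nodes is $\exp(\tilde\Theta(n^{1/6}))$. A complete $k$-ary tree of depth at least two with $k\ge(\log n)^{\omega(1)}$ has $U(T)=\exp(k^{1/4+o(1)})$.
\end{corollary}

\section{Discussion}

The reduction from trees to strings depends on the order of siblings in an essential way. On the hardest level-regular trees, hiding the order raises the cost of learning random labels from $\exp(O(\log^{1/3}n))$ traces to $\exp(\tilde\Theta(n^{1/6}))$. We have not determined the exponent for arbitrary topologies, where our bounds place it between $1/6$ and $1/2$. By Theorem~\ref{thm:upper}, a tree that beats the exponent $1/6$ must have more than $n^{1/6}$ different shapes of large pieces.

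\begin{thebibliography}{99}
\bibitem{Ban} F.~Ban, X.~Chen, A.~Freilich, R.~A. Servedio, and S.~Sinha. Beyond trace reconstruction: Population recovery from the deletion channel. In \emph{FOCS}, 2019.
\bibitem{Banach} S.~Banach. \"Uber homogene Polynome in $(L^2)$. \emph{Studia Mathematica}, 7:36--44, 1938.
\bibitem{BKKM} T.~Batu, S.~Kannan, S.~Khanna, and A.~McGregor. Reconstructing strings from random traces. In \emph{SODA}, 2004.
\bibitem{BEK} P.~Borwein, T.~Erd\'elyi, and G.~K\'os. Littlewood-type problems on $[0,1]$. \emph{Proceedings of the London Mathematical Society}, 79, 1999.
\bibitem{Boyd} D.~W. Boyd. On a problem of Byrnes concerning polynomials with restricted coefficients. \emph{Mathematics of Computation}, 66, 1997.
\bibitem{BR} T.~Brailovskaya and M.~Z. R\'acz. Tree trace reconstruction using subtraces. \emph{Journal of Applied Probability}, 60:629--641, 2023.
\bibitem{BVW} A.~Burudgunte, P.~Valiant, and H.~Wang. Quasipolynomial trace reconstruction. arXiv:2607.04073, 2026.
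\bibitem{Chase} Z.~Chase. New lower bounds for trace reconstruction. \emph{Annales de l'Institut Henri Poincar\'e, Probabilit\'es et Statistiques}, 57, 2021.
\bibitem{Decks} A.~Clifton, \'E.~Czabarka, A.~Dossou-Olory, K.~Liu, S.~Loeb, U.~Okur, L.~Sz\'ekely, and K.~Wicke. Decks of rooted binary trees. arXiv:2311.02255, 2023.
\bibitem{DRR} S.~Davies, M.~Z. R\'acz, and C.~Rashtchian. Reconstructing trees from traces. \emph{Annals of Applied Probability}, 31(6):2772--2810, 2021.
\bibitem{GGY} V.~Gandikota, A.~Grootveld, and H.~Yang. Degree sequence reconstruction from subgraph traces. arXiv:2609.09397, 2026.
\bibitem{HNW} Y.~Han and J.~Niles-Weed. Approximate independence of permutation mixtures. arXiv:2408.09341, 2024.
\bibitem{HPP} N.~Holden, R.~Pemantle, and Y.~Peres. Subpolynomial trace reconstruction for random strings and arbitrary deletion probability. In \emph{COLT}, 2018.
\bibitem{Iwen} M.~A. Iwen. Combinatorial sublinear-time Fourier algorithms. \emph{Foundations of Computational Mathematics}, 10, 2010.
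\bibitem{KLS} G.~K\'os, P.~Ligeti, and P.~Sziklai. Reconstruction of matrices from submatrices. \emph{Mathematics of Computation}, 78, 2009.
\bibitem{KMMP} A.~Krishnamurthy, A.~Mazumdar, A.~McGregor, and S.~Pal. Trace reconstruction: Generalized and parameterized. \emph{IEEE Transactions on Information Theory}, 67, 2021.
\bibitem{Mar} T.~Maranzatto. Reconstructing arbitrary trees from traces in the tree edit distance model. arXiv:2102.03173, 2021.
\bibitem{MS} A.~McGregor and R.~Sengupta. Graph reconstruction from random subgraphs. In \emph{ICALP}, 2022.
\bibitem{OAI} OpenAI. Quantitative lower bounds for trace reconstruction. Preprint, \url{github.com/openai/math}, 2026.
\end{thebibliography}

\end{document}
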